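# Parrots in Tents: An elementary proof that experts memorize

Claude

*Autonomous unpublished manuscript*

## Abstract

Jelassi et al. (2024) showed that a one-layer Mixture-of-Experts (MoE) transformer with $K$ experts memorizes $n$ Gaussian sequences in dimension $m$ with $\tilde O(n/K+Km)$ active parameters of $\tilde O(1)$ bits each. Their proof rests on a theorem of Daniely about gradient descent. We give a short proof from first principles, in which three neurons store up to $m-1$ labels. Its only probabilistic tools are the union bound, Markov's inequality and the boundedness of the Gaussian density. The proof covers all labelings at once, produces integer weights, and removes the logarithmic factors from the active parameter count. We also reprove the companion theorem, that experts cannot replace width on a graph problem, by counting the pieces into which lines cut a plane.

## 1 Introduction

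An MoE layer holds many MLPs and evaluates only a few of them on each token, so its size can grow much faster than its cost (Shazeer et al., 2017). Jelassi et al. (2024) asked what the additional parameters are good for, and gave a two-part answer for one-layer transformers. Experts do not lower the width needed to detect a path of length two in a graph (their Theorem 3.2). They do lower the number of active parameters needed to memorize random inputs, from about $n$ to about $\sqrt{nm}$ (their Theorem 3.5).

In this work we prove both statements without quoting any earlier theorem. Our main target is the memorization theorem, which has by far the longer proof. Fitting labels with few *real* parameters is classical: following Baum (1988), one passes a hyperplane through each small group of positive examples and accepts a thin slab around it. The difficulty is precision. The comparison with dense models counts bits, so the slabs must have inverse-polynomial thickness for each of the $2^n$ labelings. A union bound over all possible groups guarantees only thickness $n^{-O(m)}$, which costs a factor of $m$ in bits.

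We avoid this loss by forming the groups *before* seeing the labels. There are then at most $n^2$ distances from a point to the span of a group, and with high probability none is small. Once the labels are known, we choose a random hyperplane through the positive examples of each group. It stays away from all negative examples, with enough room to round its coefficients.

Section 3 states the results, and Appendix B gives the complete proofs.

## 2 Related work

**Mixture of Experts.** The model, the two tasks and the two separations are due to Jelassi et al. (2024). We keep their plan of averaging the tokens, balancing the experts with a fixed router, and fitting each expert separately. They route by the signs of $\log_2K$ coordinates, which they then withhold from the experts. Wong et al. (2026) prove load balancing for top-$k$ routers of logarithmic rank in the same Gaussian model, and refer to Daniely (2020) for the capacity of an expert. Our router is a regular polygon, a natural choice that is used for another purpose in *Two Vectors per Token* (arXiv:2612.50278).

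**Neural networks and memorization.** Daniely (2020) shows that one gradient step memorizes randomly labeled Gaussians. His proof uses Gaussian concentration, a net argument, Bernstein's inequality and a Taylor expansion. The slab construction is Baum's (1988), and ReLU versions appear in Yun et al. (2019) and Bubeck et al. (2020). These constructions are the closest to ours. They use real weights, chosen by general position. Bubeck et al. also sketch a lower estimate for the total weight of their Baum network, whereas we need an upper bound on its bit length that is uniform over labelings. Keeping points apart by a random projection is a standard device in this area; see Vardi et al. (2021).

**Transformers and reasoning.** Jelassi et al. derive their width bound from a lemma of Sanford et al. (2024a), which rests on the communication complexity of set disjointness. For a related task, Sanford et al. (2024b) use the simpler indexing problem, together with an error analysis for recombining rounded softmax sums. Kozachinskiy (2024) treats those sums as real parameters and applies a general VC-dimension theorem, which requires a bound on the size of the MLP. We borrow the single-index queries of these two papers and Kozachinskiy's view of the sums. Treating one coordinate at a time then reduces the count to lines in a plane.

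## 3 Theory: width and capacity

We first fix the model, then treat the graph problem, and finally turn to memorization.

### 3.1 Setting

We use the model of Jelassi et al. A sequence $X$ of $N$ tokens is embedded in $\mathbb R^m$ by a map $\phi$. At the last position, head $h\in[H]$ returns

$$
\frac{\sum_{t=1}^N e^{\alpha_t}\,V_h^\top\phi(X_t)}{\sum_{t=1}^N e^{\alpha_t}},
\qquad \alpha_t=\phi(X_N)^\top Q_hK_h^\top\phi(X_t).
$$

The output $f(X)$ is a function $\psi$ of the concatenated heads, and its sign is the prediction. In a *dense* transformer, $\psi(x)=u^\top\sigma(Wx+b)$, where $\sigma$ is the ReLU. A *sparse* transformer has $K$ such MLPs $\psi_1,\dots,\psi_K$, all with the same number of neurons, and routing vectors $r_1,\dots,r_K$. It applies the expert $j$ with the largest score $\langle r_j,x\rangle$.

The *total* parameters are all entries, zero or not, of the router and the experts. The *active* parameters are those of the router and one expert. As in the original, the memorizing model has fixed attention ($Q_1=K_1=0$, $V_1=I$, $\phi$ the identity), which is not counted.

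### 3.2 No number of experts makes up for a small width

**Definition 3.1 (Length-2 path).** Given a graph $G=(V,E)$ with two fixed vertices $s$ and $d$, decide whether they have a common neighbor. The input has one token per edge and is padded to length $N$. Since $s$ may be adjacent to all other vertices, $N\ge|V|-2$.

**Lower bound for sparse models.** We use only one consequence of $p$-bit precision: before $\psi$ reads a coordinate of the attention output, that coordinate is rounded by a nondecreasing map with at most $2^p$ values.

**Theorem 3.2 (Width lower bound).** *Let $A,B\subset[N-1]$ be disjoint. Suppose that $X_A$ is determined by the edges at $s$, that $X_B$ is determined by the edges at $d$, and that the remaining tokens depend on neither. If a one-layer transformer with $p$-bit precision and any number of experts solves length-2 path on $|V|\ge3$ vertices, then*

$$
mH\ \ge\ \frac{|V|-2}{2\,(p+1+\log_2|V|)}.
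$$

*In particular, $p=O(\log N)$ gives $mH=\Omega(|V|/\log N)$.*

Each attention coordinate sees the neighborhood of $s$ through two real numbers. Rounding reveals only the position of this pair relative to a fixed family of lines. Appendix B.1 carries out the count.

**Upper bound for dense models.** For completeness we include the matching construction of Jelassi et al.

**Theorem 3.3.** *A dense one-layer transformer with one head, width $|V|$ and $O(\log N)$-bit precision solves length-2 path.*

**Comparison at equal total size.** This dense model has $O(|V|^2)$ parameters. A one-head sparse model of the same size, with $K$ experts of $m$ neurons each, has $m=O(|V|/\sqrt K)$. By Theorem 3.2, it fails once $K$ exceeds a constant multiple of $\log^2N$.

### 3.3 Experts store every labeling with few active parameters

Let $X^1,\dots,X^n$ be sequences of $N$ tokens, with all tokens drawn independently from $\mathcal N(0,I_m)$.

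**Upper bound for sparse models.** The following is the memorization theorem of Jelassi et al., with explicit bounds.

**Theorem 3.4 (Memorization).** *Let $n,K,N\ge1$ and $m\ge2$. With probability at least $0.99$, the following holds for every $y\in\{\pm1\}^n$ simultaneously. There is a one-layer sparse transformer $f$ with $K$ experts such that $\operatorname{sign}f(X^i)=y_i$ for all $i$. It has*

$$
O(n/K+Km)\ \text{ active parameters}\qquad\text{and}\qquad O(n+Km+K\log K)\ \text{ total parameters},
$$

*and each parameter is an integer of $O(\log(nKmN))$ bits.*

Each expert is a sum of tent functions, one for each block of at most $m-1$ examples. A tent is large on the positive examples of its block and vanishes on every negative example. The proof is in Appendix B.2.

**Lower bound for dense models.** The counting argument of Jelassi et al. takes one line. An architecture with $W$ parameters of $c$ bits computes at most $2^{cW}$ functions, so realizing all labelings requires $W\ge n/c$.

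The same count explains the condition $m\ge2$, which the original proof also needs. When $m=1$, the router sees only a sign and uses at most two experts, so $\tilde\Omega(n)$ active parameters are necessary.

**Comparison of active parameters.** For $n\ge m$, take $K=\lceil\sqrt{n/m}\,\rceil$. The sparse model then has $O(\sqrt{nm})$ active parameters, against $\tilde\Omega(n)$ for any dense model.

## 4 Discussion

Logarithmic precision tolerates the loss of any polynomial factor in a margin. This is why crude estimates are enough. The table shows what replaces each part of the original memorization proof.

| Step | Jelassi et al. (2024) | This paper |
|---|---|---|
| Fitting an expert | Daniely's theorem, then conversion to ReLU | An explicit sum of tents |
| Dependence created by routing | Separate coordinates for router and experts | Conditioning costs a factor $K$ |
| Bounding the bits | Size of the gradient step and a chi-squared tail bound | Markov's inequality, then scaling and rounding |

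Several side conditions of that proof also disappear. We do not need random labels, large $m$, $K$ a power of two, $\log_2K\le m/2$, or $n\gtrsim K^2\log K$.

The gain for Theorem 3.2 is smaller, since the communication arguments were already short. There we remove the protocol, the appeal to a communication lower bound, and the analysis of rounding errors.

## A Limitations and future work

Like the theorems they reprove, our results concern what one layer can represent. We construct the weights directly and do not show that training finds them. We have not optimized the number of bits per weight, and we do not know whether a constant number would suffice with the same parameter counts.

## B Proofs

### B.1 Reasoning proofs

**Proof of Theorem 3.2.** Number the vertices other than $s,d$ as $1,\dots,q$, where $q=|V|-2$. For $S\subseteq[q]$ and $v\in[q]$, let $G_{S,v}$ be the graph that joins $s$ to the vertices of $S$ and joins $d$ to $v$. The correct answer on $G_{S,v}$ tells us whether $v\in S$. Hence the rounded attention outputs on $G_{S,1},\dots,G_{S,q}$ determine $S$, whatever $\psi$ is.

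Fix one of the $mH$ attention coordinates. The last token is the same in all these inputs. Splitting the sums into positions inside and outside $A$ therefore writes the coordinate as

$$
\frac{a_S+a'_v}{z_S+z'_v},\qquad z_S+z'_v>0 .
$$

Its rounded value is determined by how it compares with the fewer than $2^p$ jump points $\tau$ of the rounding map. These comparisons are the signs of

$$
a_S-\tau z_S+(a'_v-\tau z'_v).
$$

So all $q$ rounded values of this coordinate are determined by the sign pattern of the point $(a_S,z_S)$ with respect to at most $\ell=q2^p$ lines. The lines do not depend on $S$.

Any $\ell$ lines divide the plane into at most $1+2\ell^2\le(2\ell)^2$ classes of equal sign pattern. Indeed, the classes are convex, so the $k$-th line can split only the earlier classes that it meets. It meets at most $2k-1$ of them and splits each into at most three.

Multiplying over the coordinates gives $2^q\le(2q2^p)^{2mH}$. Taking logarithms proves the theorem. $\square$

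*Remark.* The communication proofs assume instead that the partial sums over $A$ can be kept in $O(\log N)$ bits each. Under that convention the lines are unnecessary. These $O(mH\log N)$ bits determine $S$, which gives the bound for any encoding of the edges.

**Proof of Theorem 3.3.** For $v\notin\{s,d\}$, embed the edges $\{s,v\}$ and $\{v,d\}$ as the basis vector $e_v$. Embed all other tokens as $0$. With $Q_1=0$ and $V_1=NI$, coordinate $v$ of the attention output is the number $c_v\in\{0,1,2\}$ of edges from $v$ to $\{s,d\}$. The MLP $2\sum_v\sigma(c_v-1)-\sigma(1)$ is positive exactly when some $c_v=2$. $\square$

### B.2 Memorization proofs

Uniform attention maps $X^i$ to the mean $x_i$ of its tokens. The points $x_1,\dots,x_n$ are independent with law $\mathcal N(0,I_m/N)$. Put

$$
T=400\,n^2K^3mN,\qquad L=2n/K+\log_2(400K).
$$

The standard Gaussian density is below $1/2$, so

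$$
\Pr(|Z|\le t)\le t/\rho\qquad\text{for } Z\sim\mathcal N(0,\rho^2). \tag{1}
$$

We start with the router

$$
r_j=\big(\cos(2\pi j/K),\ \sin(2\pi j/K),\ 0,\dots,0\big),\qquad j\in[K].
$$

By rotational symmetry, each point goes to each expert with probability $1/K$. List the indices sent to each expert in increasing order, and cut each list into *blocks* of size $m-1$, the last possibly smaller. Neither the blocks nor the next lemma involve the labels.

**Lemma B.1 (The points are well spread).** *With probability at least $0.99$, all of the following hold.*

1. *Every point satisfies $\|x_i\|_1\le T$.*
2. *Every expert receives at most $L$ points.*
3. *For every point, any two routing scores differ by at least $1/T$.*
4. *For every $i$ and every block $C$, the distance from $x_i$ to $\operatorname{span}\{x_k:k\in C\setminus\{i\}\}$ is at least $1/T$.*

**Proof.** We show that each item fails with probability at most $1/400$.

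*Item 1.* Since $\mathbb E\|x_i\|_1\le m$, Markov's inequality bounds the failure probability by $nm/T$.

*Item 2.* The load $Y$ of an expert satisfies $\mathbb E\,2^Y=(1+1/K)^n\le2^{2n/K}$. Markov's inequality gives $\Pr(Y>L)\le1/(400K)$, and there are $K$ experts.

*Item 3.* For $j\ne k$ we have $\|r_j-r_k\|_2\ge2\sin(\pi/K)\ge1/K$. By (1), $|\langle r_j-r_k,x_i\rangle|<1/T$ has probability at most $K\sqrt N/T$. There are at most $nK^2$ triples $(i,j,k)$.

*Item 4.* For a fixed proper subspace $U$, applying (1) along a unit normal gives $\Pr(\operatorname{dist}(x_i,U)<1/T)\le\sqrt N/T$. Now condition on the expert of every point. This fixes the blocks and leaves the points independent. Each point is conditioned on an event of probability $1/K$, so its law is at most $K$ times its original law. Given $i$ and $C$, condition also on all points other than $x_i$. The span becomes a fixed subspace of dimension at most $m-1$, so the pair $(i,C)$ fails with probability at most $K\sqrt N/T$. There are at most $n^2$ pairs. $\square$

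From now on, fix points that satisfy Lemma B.1. For $v\in\mathbb R^m$, let $\hat v$ be $T^3v$ with each coordinate rounded to a nearest integer. By item 1,

$$
\big|\langle\hat v,x_i\rangle-T^3\langle v,x_i\rangle\big|\le T/2\qquad\text{for all } i. \tag{2}
$$

**Lemma B.2 (One vector per block).** *For every labeling $y$ and every block $C$, there is $w_C\in\mathbb Z^m$ with $\|w_C\|_\infty\le T^4$ such that*

$$
|\langle w_C,x_i\rangle|\le T/2\ \text{ if } i\in C \text{ and } y_i=1,
\qquad
|\langle w_C,x_i\rangle|\ge 3T/2\ \text{ if } y_i=-1 .
$$

**Proof.** Let $U$ be the span of the positive points of $C$, and let $g$ be a standard Gaussian vector in $U^\perp$. If $y_i=-1$, the points spanning $U$ have indices in $C\setminus\{i\}$. By item 4, $\langle g,x_i\rangle$ is then a centered Gaussian with standard deviation $\operatorname{dist}(x_i,U)\ge1/T$. So (1) gives

$$
\Pr\big(|\langle g,x_i\rangle|\le2/T^2\big)\le2/T .
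$$

Markov's inequality also gives $\Pr(\|g\|_2>T)\le m/T^2$. Since $2n/T+m/T^2<1$, some $g\in U^\perp$ has $\|g\|_2\le T$ and $|\langle g,x_i\rangle|>2/T^2$ for every negative point. Take $w_C=\hat g$ and apply (2). $\square$

**Proof of Theorem 3.4.** Use the integer routing vectors $\hat r_j$. By item 3, the scores $T^3\langle r_j,x_i\rangle$ of a point differ by at least $T^2$. By (2), rounding moves each of them by at most $T/2$. So every point keeps its expert.

Three ReLUs compute the tent function

$$
\Lambda(t)=\sigma(t+T)-2\sigma(t)+\sigma(t-T)=\max(0,\,T-|t|).
$$

Given any labeling, let expert $j$ be

$$
\psi_j(x)=-\sigma(1)+\sum_{C\text{ a block of expert }j}\Lambda\big(\langle w_C,x\rangle\big).
$$

Suppose $x_i$ is routed to expert $j$. If $y_i=-1$, every tent vanishes by Lemma B.2, so $\psi_j(x_i)=-1$. If $y_i=1$, the tent of its own block is at least $T/2$ and the others are nonnegative, so $\psi_j(x_i)\ge T/2-1>0$. Every label is therefore correct.

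By item 2, each expert has at most $3\lceil L/(m-1)\rceil+1$ neurons, and we pad all experts to this number with zero neurons. A neuron has $m+2$ parameters, so an expert has at most $12L+8m$. The router has $Km$. This gives $O(n/K+Km)$ active parameters and $O(n+Km+K\log K)$ total parameters. All of them are integers of absolute value at most $T^4$, so each takes $O(\log(nKmN))$ bits. $\square$

*Remark.* The attention output may also be rounded to $O(\log T)$ bits. An error of $T^{-5}$ per coordinate changes each routing score and each $\langle w_C,x_i\rangle$ by at most $m/T<1$, which the margins above absorb.
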